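# Distributed Sparse Regression with One Round of Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the minimax risk of high-dimensional sparse linear regression when $m$ machines hold $n$ samples each and send one message of $B$ bits to a server. For $s$-sparse vectors in dimension $p\ge (ns)^3$, an unknown design covariance, $n\gtrsim s\log p$ and $B\gtrsim p$, the risk is of order

$$\frac{s\log p}{mn}+\frac{(s\log p)^2}{n\,(n+mB/p)}.$$

One round therefore attains the centralized rate if and only if $m\lesssim n/(s\log p)$ or $B\gtrsim ps\log p$. In particular, a limit on the number of machines, familiar from averaged debiased lasso estimators, applies to every one-round method that sends $O(p)$ bits per machine.

## I. Introduction

When a data set is spread over many machines, the simplest way to learn from it is for each machine to send a single summary to a server. It is then important to know how much accuracy is lost compared with pooling the data.

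Sparse linear regression is the basic high-dimensional case. With $mn$ pooled samples, an $s$-sparse vector in $\mathbb R^p$ can be estimated with squared error of order $s\log p/(mn)$. The standard one-round method debiases a lasso estimate on each machine and averages the results. Its guarantee matches the pooled rate only while the number of machines is small, and after that it stops improving.

We ask whether this restriction comes from averaging or from the use of a single round, and what the best accuracy is once it fails. We answer both questions for arbitrary protocols.

### A. Related Literature

The closest works are those of Lee, Liu, Sun and Taylor [1] and Battey et al. [2], which average debiased estimators such as that of [3]. They obtain the centralized rate when $m\lesssim n/(s^2\log p)$. If the inverse covariance has sparse rows, [1] relaxes this to $m\lesssim n/(s\log p)$ by measuring the bias in a restricted norm. Interaction removes the restriction: $O(\log m)$ rounds of gradient exchange suffice when $n\gtrsim s^2\log p$ [4], [5]. A similar restriction on the number of sequentially arriving batches is removed in [6].

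Existing lower bounds do not explain the limit on $m$. The sparse regression bound of Braverman et al. [7] is at most linear in $p$ per machine, which is what averaging already sends. Arjevani and Shamir [8] prove a quadratic one-round bound for optimization, but their local objectives do not come from randomly partitioned data. The one-round bounds of [9] concern a nonparametric family of losses.

We use several known ideas. Our correction at the server is a control variate, as in [10] and the surrogate losses of [4], [5], with a different anchor for each machine. Cai and Guo [11] perturb the covariance and the regression vector together to obtain lower bounds for confidence intervals, and our hard instance does so too. Communication bounds for estimating correlations appear in [12], [13], and [14] bounds information quantities by transport distances.

### B. Our contributions

We prove matching upper and lower bounds for every number of machines and every budget $B\gtrsim p$. To our knowledge, the lower bound is the first to show that a limit on the number of machines is necessary in one-round sparse regression. It holds even when the inverse covariance is known to be sparse.

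The upper bound improves on [1], [2] in two ways. It attains the centralized rate up to $m\asymp n/(s\log p)$ with no sparsity condition on the inverse covariance, although this part is not known to run in polynomial time. For $m\ge n$, it gives a polynomial-time method whose error keeps decreasing as $1/m$.

## II. Preliminaries

### A. Sparse Linear Regression

An observation is a pair $(x,y)$ with $x\sim N(0,\Sigma)$ and $y=x^T\beta+e$, where $e\sim N(0,\sigma^2)$ is independent of $x$. The parameters $\beta,\Sigma,\sigma$ are unknown, and $s$ is known.

**Assumption 1.** The vector $\beta\in\mathbb R^p$ has at most $s$ nonzero entries, $\|\beta\|\le1$, $\sigma\le 1$, and $\frac12I\preceq\Sigma\preceq2I$.

**Assumption 2.** We have $s\ge2$ and $C_0s\log p\le n\le p$, where $C_0$ is a sufficiently large absolute constant.

Assumption 2 lets us take $p$ larger than any fixed constant. We take $n$ even for convenience. The symbols $\lesssim$ and $\asymp$ hide absolute constants, logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. The error of a single machine is of order

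$$\delta=\frac{s\log p}{n}.$$

For vectors and matrices we use the restricted norms

$$\|w\|_{\rm sp}=\max_{|J|\le17s}\|w_J\|,\qquad \|A\|_{\rm sp}=\max_{|J|,|J'|\le17s}\|A_{JJ'}\|.$$

### B. Thresholding and Rounding

Let $H_u(w)$ keep the $u$ entries of $w$ that are largest in magnitude and set the others to zero. For an affine map $\Psi:\mathbb R^p\to\mathbb R^p$, define ${\rm Solve}(\Psi)$ as follows. Starting from $w=0$, repeat

$$w\leftarrow H_{16s}\big(w+\tfrac45\Psi(w)\big)$$

$\lceil4\log(mn)\rceil$ times, and project the result onto the unit ball.

Let $Q_h(w)$ round each entry of $w$, independently and without bias, to an adjacent multiple of $h$. An integer vector $v$ has a prefix-free signed unary code of length at most $2p+\|v\|_1$. Hence

$$E\|w\|^2\lesssim ph^2\quad\Longrightarrow\quad Q_h(w)\text{ can be sent with }O(p)\text{ expected bits.}\tag{1}$$

### C. The Distributed Model

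Each of $m$ machines holds $n$ observations, all independent. Machine $i$ sends one message $M_i$, which may depend on its data, on private randomness, and on a public random seed. Given the seed, its possible messages form a prefix-free code. The expected message length must be at most $B$ under every model satisfying Assumption 1. This includes all protocols with messages of exactly $B$ bits.

The server computes $\hat\beta$ from the messages and the seed. The minimax risk is

$$\mathcal R=\inf_{\text{protocols}}\ \sup_{\beta,\Sigma,\sigma}E\|\hat\beta-\beta\|^2 .$$

Our method follows, with $C_1$ a sufficiently large absolute constant.

**Algorithm 1.** Set $k=\min\{\lfloor B/(C_1p)\rfloor,\,n/2\}$ and $h=\max\{n^{-1/2},\,\delta/\sqrt s\}$.

1. Machine $i$ splits its data into halves $(X_i^\circ,Y_i^\circ)$ and $(X_i,Y_i)$. It applies Solve to $w\mapsto\frac2nX_i^{\circ T}(Y_i^\circ-X_i^\circ w)$, applies $H_s$, and rounds toward zero to multiples of $n^{-1/2}$. It sends the result $b_i$.

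2. It computes $\hat\Sigma_i=\frac2nX_i^TX_i$ and $r_i=\frac2nX_i^T(Y_i-X_ib_i)$.

3. *If $mk<n$, the machines correct the bias.* Using only $X_i$, machine $i$ chooses a matrix $\Theta_i$ that minimizes, to within $\delta$,
$$\Delta_i(\Theta)=\|I-\Theta\hat\Sigma_i\|_{\rm sp}^2+\delta\max_j(\Theta\hat\Sigma_i\Theta^T)_{jj}.$$
It sends $Q_h(\Theta_ir_i)$. The server returns $H_s\big(\frac1m\sum_i[b_i+Q_h(\Theta_ir_i)]\big)$.

4. *If $mk\ge n$, the server corrects the bias.* Machine $i$ sends $\tilde r_i=Q_{1/\sqrt n}(r_i)$. For each of the first $k$ rows $x$ of $X_i$, it also sends two independent roundings $\tilde x,\tilde x'$ by $Q_1$. The server lets $\tilde\Sigma_i$ be the average of the $k$ products $\tilde x\tilde x'^T$, and returns ${\rm Solve}(\Psi)$ for
$$\Psi(w)=\frac1m\sum_i\big[\tilde r_i-\tilde\Sigma_i(w-b_i)\big].$$

*Implementation:* Everything a machine sends forms one message. Steps 1, 2 and 4 take polynomial time. The program in step 3 is convex, but its objective is a maximum over exponentially many index sets.

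## III. Risk Analysis of Our Method

**Theorem 1.** *Let Assumptions 1–2 hold, and let $m\ge1$ and $B\ge C_1p$. Define*

$$\psi=\frac{s\log p}{mn}+\frac{(s\log p)^2}{n\,(n+mB/p)}.$$

*(a) Algorithm 1 respects the budget $B$ and satisfies $E\|\hat\beta-\beta\|^2\lesssim\psi$.*

*(b) If $p\ge(ns)^3$, then $\mathcal R\gtrsim\psi$. This remains true if $\Sigma$ and $\Sigma^{-1}$ are known to have at most $s$ nonzero entries in each row.*

The first term of $\psi$ is the centralized rate [15]. The second is the product of $\delta$ and $s\log p/(n+mB/p)$, and each factor has an interpretation. A part of $\beta$ with squared norm of order $\delta$ can be invisible to every individual machine. Accounting for this part requires an $s\times s$ block of $\Sigma$ whose location the machines do not know. Such blocks can be learned by one machine from its $n$ samples, or by the server from the roughly $mB/p$ samples that fit in the messages. Part (b) shows that no encoding does better than these two options.

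For $B\asymp p$ there are three regimes.

| Number of machines | Minimax risk |
|---|---|
| $m\lesssim n/(s\log p)$ | $s\log p/(mn)$ |
| $n/(s\log p)\lesssim m\lesssim n$ | $(s\log p/n)^2$ |
| $m\gtrsim n$ | $(s\log p)^2/(mn)$ |

In the middle regime, adding machines, each with fresh data, does not change the order of the risk.

*In short, one round attains the centralized rate exactly when $n/m+B/p\gtrsim s\log p$. Once $m$ is well above $n/(s\log p)$, this requires of order $ps\log p$ bits per machine.* Up to logarithms, that is $s$ times the total sent per machine by the interactive methods of [4], [5].

## IV. Proof of our main result

We begin with two standard consequences of Bernstein's inequality [17, Theorem 2.8.1]. The first uses $\|W\|_{\rm sp}^2\le17s\|W\|_\infty^2$ and a union bound over coordinates. The second uses a union bound over at most $(9p)^{34s}$ pairs from a $1/4$-net of sparse unit vectors.

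**Proposition 1.** *(a) Suppose each coordinate of $W\in\mathbb R^p$ is a sum of independent centered variables with sub-exponential norms at most $\lambda_1,\lambda_2,\dots$. Then*

$$E\|W\|_{\rm sp}^2\lesssim s\log p\sum_l\lambda_l^2+s\log^2p\,\max_l\lambda_l^2 .$$

*The last term can be dropped if the $\lambda_l$ bound sub-Gaussian norms.*

*(b) Let $A$ be the average of $N\ge n/2$ independent products $a_la_l'^T$, where $a_l,a_l'\in\mathbb R^p$ have bounded sub-Gaussian norms and may depend on each other. Then, for an absolute constant $c>0$,*

$$E\|A-EA\|_{\rm sp}^2\lesssim\delta,\qquad P(\|A-EA\|_{\rm sp}>1/8)\le2e^{-cN}.$$

The next lemma follows the analysis of hard thresholding in [16].

**Lemma 1.** *(a) For $s\le u\le16s$ and any $w$, we have $\|H_u(w)-\beta\|\le(1+\sqrt{s/u})\,\|w-\beta\|_{\rm sp}$.*

*(b) For a random affine map $\Psi(w)=a-Aw$,*

$$E\|{\rm Solve}(\Psi)-\beta\|^2\lesssim\frac1{mn}+E\|\Psi(\beta)\|_{\rm sp}^2+P(\|A-\Sigma\|_{\rm sp}>1/8).$$

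*Proof.* Let $J$ be the union of the $u$ retained indices and the support of $\beta$, so $|J|=u+l$ with $l\le s$. The $l$ discarded entries of $w_J$ are its smallest. Also, $w_J-\beta$ agrees with $w_J$ in at least $u+l-s$ positions of $J$. If $l>0$, it follows that

$$\|w_J-H_u(w)\|^2\le\frac{l}{u+l-s}\|w_J-\beta\|^2\le\frac su\|w_J-\beta\|^2 .$$

If $l=0$, the left side is zero. The triangle inequality gives (a).

If $\|A-\Sigma\|_{\rm sp}\le1/8$, then $\|I-\frac45A\|_{\rm sp}\le\frac35+\frac1{10}$. By (a), successive iterates of Solve satisfy

$$\|w^+-\beta\|\le\tfrac78\|w-\beta\|+\|\Psi(\beta)\|_{\rm sp}.$$

The final error is then at most $(mn)^{-1/2}+8\|\Psi(\beta)\|_{\rm sp}$. In all cases it is at most $2$, which proves (b). ∎

**Proof of Theorem 1, part (a).** Let $d_i=\|b_i-\beta\|$. Each $b_i$ is $s$-sparse and lies in the unit ball, so $d_i\le2$. The rounding in step 1 moves it by at most $\sqrt{s/n}$. Lemma 1 and Proposition 1 therefore give

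$$Ed_i^2\lesssim\delta.\tag{2}$$

Since $\|b_i\|^2\le p/n$, sending $b_i$ costs $O(p)$ bits by (1).

*The case $mk<n$.* Write $b_i+\Theta_ir_i-\beta=v_i+\zeta_i$, where

$$v_i=(I-\Theta_i\hat\Sigma_i)(b_i-\beta),\qquad\zeta_i=\tfrac2n\Theta_iX_i^T(Y_i-X_i\beta).$$

Proposition 1(b), applied to the pairs $(\Sigma^{-1}x,x)$ and $(\Sigma^{-1}x,\Sigma^{-1}x)$, shows that $E\Delta_i(\Sigma^{-1})\lesssim\delta$. Hence $E\Delta_i(\Theta_i)\lesssim\delta$. The two halves of the data are independent, so (2) gives $E\|v_i\|_{\rm sp}^2\lesssim\delta^2$. By convexity, the average of the $v_i$ satisfies the same bound.

Given the covariates, the $\zeta_i$ are independent centered Gaussian vectors with coordinate variances at most $2\Delta_i(\Theta_i)/(n\delta)$. By Proposition 1(a), their average has expected squared restricted norm $O(\delta/m)$. The average rounding error contributes at most a constant times

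$$sh^2\min\{1,\log p/m\}\le\delta/m+\delta^2 .$$

Lemma 1(a) now gives

$$E\|\hat\beta-\beta\|^2\lesssim\delta/m+\delta^2.\tag{3}$$

For the message length, note that $\|v_i\|^2\le\lceil p/(17s)\rceil\|v_i\|_{\rm sp}^2$. Thus $E\|\Theta_ir_i\|^2\lesssim\delta+p\delta^2/s+p/n\lesssim ph^2$, and (1) applies.

*The case $mk\ge n$.* The rounded rows are sub-Gaussian and satisfy $E\tilde x\tilde x'^T=\Sigma$. By Proposition 1(b), the probability term in Lemma 1(b) is at most $2e^{-cmk}\lesssim(mk)^{-2}\le1/(mn)$. Next,

$$\Psi(\beta)=\frac1m\sum_i\big[r_i-\Sigma(\beta-b_i)\big]+\frac1m\sum_i(\tilde r_i-r_i)+\frac1m\sum_i(\Sigma-\tilde\Sigma_i)(\beta-b_i).$$

Conditionally on $b_1,\dots,b_m$, all three averages are centered. By Proposition 1(a), the first two contribute $O(\delta/m)$ to $E\|\Psi(\beta)\|_{\rm sp}^2$.

Each coordinate of the third is a sum of $mk$ independent terms, and those from machine $i$ have sub-exponential norm $O(d_i/(mk))$. By (2) and $d_i\le2$, its contribution is at most of order

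$$\frac{s\log p}{mk}\,\delta+\frac{s\log^2p}{(mk)^2}\le\frac{2\delta s\log p}{mk}.$$

Therefore

$$E\|\hat\beta-\beta\|^2\lesssim\frac\delta m+\frac{\delta s\log p}{mk}.\tag{4}$$

Since $E\|r_i\|^2\lesssim p/n$ and $E\|x\|^2\le2p$, the message costs $O(kp)$ expected bits. In both cases the budget is met if $C_1$ is large enough.

If $k<n/2$, then $k\asymp B/p$, and (3) and (4) are $O(\psi)$ in their respective cases. If $k=n/2$, then (3) is used only for $m=1$, and both bounds are $O(\delta/m)$. ∎

We turn to the lower bound. Write $\gamma$ for the standard Gaussian law on $\mathbb R^n$. We use Talagrand's inequality [18]: any law $Q$ on $\mathbb R^n$ has a coupling $(\xi,\xi')$ with $\gamma$ such that

$$E\|\xi-\xi'\|^2\le2\,{\rm KL}(Q\,\|\,\gamma).\tag{5}$$

The next lemma bounds what a message reveals about a weak signal $G$ in one column $\xi$. The sender also sees other data $D$, and given $D$ the signal may be far from Gaussian.

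**Lemma 2.** *Let $G\sim\gamma$ be jointly distributed with $D$. Let $\xi=\rho G+\sqrt{1-\rho^2}\,N$, where $\rho^2\le1/2$ and $N\sim\gamma$ is independent of $(G,D)$. Let $M$ be the output of a channel with input $(\xi,D)$, and let $P^0_{M|D}$ be its law when $\xi$ is replaced by an independent draw from $\gamma$.*

*Let $Z$ be the density of $\xi$ given $D$ with respect to $\gamma$, and set $F=E\|\nabla\log Z(\xi)\|^2$. If $\xi'\sim\gamma$ is independent of $(D,M)$ and $w=E\|\xi-\xi'\|^2$, then*

$$E\,{\rm KL}(P_{M|G,D}\,\|\,P^0_{M|D})\le\rho^2w+\sqrt{Fw}.$$

*Proof.* Work conditionally on $D$. The left side equals $I(G;M)+{\rm KL}(P_M\|P^0_M)$. By data processing, the second term is at most $E\log Z(\xi)$.

Let $\mu_x$ be the law of $G$ given $\xi=x$. The law of $G$ given $M$ is $E[\mu_\xi\mid M]$, while $E[\mu_{\xi'}\mid M]$ does not depend on $M$. Using the latter as a reference measure, joint convexity of relative entropy gives

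$$I(G;M)\le E\,{\rm KL}(\mu_\xi\,\|\,\mu_{\xi'}).$$

The measures $\mu_x$ form an exponential family with natural parameter $x$ and statistic $\rho G/(1-\rho^2)$. Up to a constant, its log-partition function is $\log Z(x)+\rho^2\|x\|^2/(2(1-\rho^2))$. Relative entropy is the Bregman divergence of this function, so

$${\rm KL}(\mu_\xi\|\mu_{\xi'})=\frac{\rho^2\|\xi-\xi'\|^2}{2(1-\rho^2)}+\log Z(\xi')-\log Z(\xi)+\langle\nabla\log Z(\xi),\xi-\xi'\rangle .$$

By Jensen's inequality, $E\log Z(\xi')\le0$. The term $-E\log Z(\xi)$ cancels the bound from the first paragraph. Averaging over $D$ and applying Cauchy–Schwarz completes the proof. ∎

**The hard instance.** From now on $p\ge(ns)^3$. Set

$$t=\lfloor s/2\rfloor,\qquad q=\lfloor p/3\rfloor,\qquad\varepsilon=\frac{\log p}{1000\,n},\qquad\rho^2=\frac{\log p}{4000\,(n+mB/p)}.$$

Then $4\rho^2\le\varepsilon$, $t\varepsilon\le10^{-3}$ and $\varepsilon\ge1/n$.

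Let $L$ consist of the first $p-2q$ coordinates. Make the following uniformly random choices once, for all machines:

- a subset $S\subset L$ of size $t$;
- a split of the other $2q$ coordinates into sets $U$ and $V$ of size $q$;
- an index $j_1\in V$ and distinct indices $j_2,\dots,j_t\in U$;
- signs $z_1,\dots,z_t$.

Averaged over the split, $(j_1,\dots,j_t)$ is a uniform tuple of distinct indices outside $L$. Let $T$ be the set of these indices, and let $\omega$ denote all the choices except $j_1$.

To generate an observation, draw $y,u_1,\dots,u_p$ independently from $N(0,1)$, put $g=t^{-1/2}\sum_{l\in S}u_l$, and set

$$x_l=u_l+\sqrt\varepsilon\,y\quad(l\in S),\qquad x_{j_a}=\rho z_ag+\sqrt{1-\rho^2}\,u_{j_a}\quad(a\le t).$$

For all other coordinates, $x_l=u_l$.

We check Assumption 1. The pair $(x,y)$ is jointly Gaussian. The covariance $\Sigma$ differs from $I$ only on the block indexed by $S\cup T$, and

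$$\|\Sigma-I\|\le t\varepsilon+t\rho^2+\rho\sqrt t\le\tfrac12 .$$

With $\theta=\sqrt\varepsilon\,\mathbf 1_S$, the regression vector $\beta=\Sigma^{-1}\theta$ is supported on $S\cup T$ and has norm at most $1$. The noise variance is at most ${\rm Var}(y)=1$.

Given $y$, the vector $x$ has mean $\theta y$ and a covariance $\Gamma$ satisfying

$$v^T\Gamma^{-1}v=\sum_{l\notin T}v_l^2+\frac1{1-\rho^2}\sum_{a\le t}\Big(v_{j_a}-\frac{\rho z_a}{\sqrt t}\sum_{l\in S}v_l\Big)^2 .$$

Thus $(\Gamma^{-1}\theta)_{j_a}=-\rho z_a\sqrt{t\varepsilon}/(1-\rho^2)$ and $\theta^T\Gamma^{-1}\theta\le1$. Since $\beta=\Gamma^{-1}\theta/(1+\theta^T\Gamma^{-1}\theta)$, we obtain

$$|\beta_j|\ge\tfrac12\rho\sqrt{t\varepsilon}\qquad(j\in T).\tag{6}$$

Now consider one machine with data $(X,Y)$. Condition on $U$ and on $j_1=j$, and average over the remaining choices. Let $D$ consist of the seed, $Y$, and the columns of $X$ in $L\cup U$. Let $\xi$ be column $j$, and let $G\in\mathbb R^n$ collect the $n$ values of $z_1g$. The other columns in $V$ are independent noise, so we are in the setting of Lemma 2.

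We call the model $\beta=0$, $\Sigma=I$, $\sigma=1$ the *null model*. Under it, all entries of $(X,Y)$ are independent standard Gaussians.

**Lemma 3.** *(a) The law of $(\xi,D)$ is within total variation distance $1/n$ of its law under the null model.*

*(b) We have $F\le\rho^4$.*

*Proof.* For $0<a\le\sqrt\varepsilon$, let $\xi_a=aG+\sqrt{1-a^2}\,N$, leaving $D$ unchanged. Let $Z_a$ be the density of $\xi_a$ given $D$ with respect to $\gamma$. Define the Ornstein–Uhlenbeck operator by $\mathcal T_bf(x)=Ef(bx+\sqrt{1-b^2}N)$, so that $Z_{ab}=\mathcal T_bZ_a$. We use the Hellinger distance $d_H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$, which satisfies ${\rm TV}^2\le d_H^2\le\chi^2$.

*Step 1: the special columns are hidden.* Fix the signs. Let $c_1,\dots,c_{2t-1}$ be the columns indexed by $S$, in random order, followed by columns $j_2,\dots,j_t$. Together with $Y$ and $\xi_{\sqrt\varepsilon}$, they are jointly Gaussian with i.i.d. rows, and their law does not depend on their positions.

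An entry of $c_l$ has variance at most $1+\varepsilon$. Its conditional variance given all the other vectors just listed is at least $1-\varepsilon$. For a column in $T$, this follows from its independent noise term. For a column in $S$, condition first on $Y$ and the other columns in $S$, which leaves precision $1$. Each of the $t$ remaining vectors adds at most $\varepsilon/(t(1-\varepsilon))$ to the precision.

Hence, given $Y,\xi_{\sqrt\varepsilon},c_1,\dots,c_{l-1}$, each entry of $c_l$ has conditional variance $\nu\ge1-\varepsilon$. Its conditional mean is a centered Gaussian variable of variance $\alpha\le1+\varepsilon-\nu$. If $f$ is the conditional density of $c_l$ with respect to $\gamma$, Gaussian integration gives

$$E\int f^2\,d\gamma=[\nu(2-\nu-2\alpha)]^{-n/2}\le(1-3\varepsilon)^{-n}\le p^{0.006}.$$

Let $P_l$ be the law of $(\xi_{\sqrt\varepsilon},D)$ when the columns $c_{l+1},c_{l+2},\dots$ are replaced by independent noise. Then $P_0$ is the null law, because $G$ is independent of $Y$.

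To compare $P_l$ with $P_{l-1}$, condition on the preceding vectors and their positions. The position of $c_l$ is uniform over $q'\ge p/4$ free columns. The likelihood ratio is the average of $f$ over those columns, and its variance is at most $\int f^2d\gamma/q'$. Thus $d_H^2(P_l,P_{l-1})\le4p^{-0.994}$. By the triangle inequality and $ns\le p^{1/3}$,

$$d_H(P_{2t-1},P_0)\le2sp^{-0.497}\le n^{-1}p^{-1/8}.\tag{7}$$

Averaging over the signs preserves (7). Passing from $\xi_{\sqrt\varepsilon}$ to $\xi_\rho$ is a channel that preserves the null law. This proves (a).

*Step 2: a chi-square bound.* Write $Z=Z_{\sqrt\varepsilon}$. Apply (7) to the joint law and to the marginal law of $D$. The triangle inequality gives

$$E\int(\sqrt Z-1)^2\,d\gamma\le4n^{-2}p^{-1/4}.$$

The function $Z$ is the conditional expectation, given $D$, of the density of $N(\sqrt\varepsilon\,G,(1-\varepsilon)I)$ with respect to $\gamma$. Jensen's inequality and Gaussian integration give

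$$E\int Z^{10}\,d\gamma\le\big[(1-\varepsilon)^9(1-81\varepsilon)\big]^{-n/2}\le p^{0.09}.$$

Separating the cases $Z\le p^{1/8}$ and $Z>p^{1/8}$ shows that

$$(Z-1)^2\le4p^{1/8}(\sqrt Z-1)^2+p^{-1}Z^{10}.$$

Since $n^2\le p^{2/3}$ and $p$ is large,

$$E\int(Z-1)^2\,d\gamma\le16n^{-2}p^{-1/8}+p^{-0.91}\le\frac1{16n^2}.$$

*Step 3: dependence on $\rho$.* The sign $z_1$ is independent of $D$ and of the values of $g$, so $Z$ is an even function. The Hermite expansion of $Z-1$ therefore starts at degree two. Since $\mathcal T_b$ multiplies the component of degree $l$ by $b^l$,

$$E\int(Z_{2\rho}-1)^2\,d\gamma\le\Big(\frac{2\rho}{\sqrt\varepsilon}\Big)^4\frac1{16n^2}\le\rho^4.\tag{8}$$

We finish with the reverse local log-Sobolev inequality [19], which we derive briefly. For a positive density $f$, we have $\nabla\mathcal T_{1/2}f(x)=3^{-1/2}E[Nf(x/2+\sqrt3N/2)]$. Apply (5) to the law of $N$ tilted by $f(x/2+\sqrt3N/2)$. The squared norm of its mean is at most twice its relative entropy, so

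$$\frac{\|\nabla\mathcal T_{1/2}f\|^2}{\mathcal T_{1/2}f}\le\frac23\Big[\mathcal T_{1/2}(f\log f)-\mathcal T_{1/2}f\,\log\mathcal T_{1/2}f\Big].$$

The integral of the right side is at most $\int f\log f\,d\gamma\le\int(f-1)^2d\gamma$. Taking $f=Z_{2\rho}$ and using (8) proves (b). ∎

**Proof of Theorem 1, part (b).** Fix any protocol.

*Reduction to locating one coordinate.* Suppose $|\beta_j|\ge b$ on $T$ and $\beta_j=0$ outside $L\cup T$. Let $\hat T=\{j\notin L:|\hat\beta_j|\ge b/2\}$, and replace it by the empty set if it has more than $2t$ elements. In either case,

$$\|\hat\beta-\beta\|^2\ge\tfrac14b^2\,|T\setminus\hat T|.$$

Let $\mathcal I=I(j_1;\text{seed},M_1,\dots,M_m\mid\omega)$. If $\mathcal I\le\frac18\log p$, Fano's inequality for lists gives

$$P(j_1\in\hat T)\le\frac{\mathcal I+\log2}{\log(q/(2t))}\le\frac12 .$$

By exchangeability, the same holds for every $j_a$. Therefore

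$$\mathcal I\le\tfrac18\log p\quad\Longrightarrow\quad E\|\hat\beta-\beta\|^2\ge tb^2/8.\tag{9}$$

*The first term of $\psi$.* Apply (9) to the simpler model $\Sigma=I$, $\sigma=1$, $\beta=b\mathbf 1_T$, with $b^2=\log p/(4mn)$. The relative entropy of the pooled data from the model with $\beta_{j_1}$ set to zero is $mnb^2/2=\frac18\log p$. This bounds $\mathcal I$, so the risk is at least of order $\delta/m$.

*The second term of $\psi$.* Return to the hard instance, and fix $U$ and one machine. Under the null model, the columns $X_j$ with $j\in V$ are independent of one another and of $D$. The null model satisfies Assumption 1, so the budget applies to it and

$$\sum_{j\in V}I(X_j;D,M)\le I(X_V;M\mid D)\le B\log2 .$$

Apply (5) conditionally on $(D,M)$. For each $j\in V$, we obtain a vector $\xi'\sim\gamma$ independent of $(D,M)$ under the null model. The costs $w_j^0=E\|X_j-\xi'\|^2$ satisfy

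$$\frac1q\sum_{j\in V}w_j^0\le\frac{2B}q.\tag{10}$$

We transfer this coupling to the hard instance with $j_1=j$. By Lemma 3(a), the law of $(\xi,D,M)$ is within total variation $1/n$ of the null law. Generate $\xi'$ from $(\xi,D,M)$ by the same conditional distribution as under the null model. The law of $(D,M,\xi')$ is then within $2/n$ of the product of the law of $(D,M)$ with $\gamma$. A maximal coupling given $(D,M)$ yields $\xi''\sim\gamma$, exactly independent of $(D,M)$, with $P(\xi''\ne\xi')\le2/n$.

The pair $(\xi,\xi'')$ can thus be coupled to agree with the null pair outside an event $A$ of probability at most $3/n$. Both $\xi$ and $\xi''$ have law $\gamma$. For any $N\sim\gamma$, Cauchy–Schwarz and ${\rm Var}\|N\|^2=2n$ give

$$E\big[\|N\|^2\mathbf 1_A\big]\le nP(A)+\sqrt{2nP(A)}\le6 .$$

Consequently $w_j=E\|\xi-\xi''\|^2\le w_j^0+24$.

By Lemmas 2 and 3(b),

$$E\,{\rm KL}(P_{M|G,D}\,\|\,P^0_{M|D})\le\rho^2(w_j+\sqrt{w_j})\le\rho^2(2w_j+1).$$

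By (10), $q\ge p/4$ and $B\ge p$, the average of this bound over $j\in V$ is at most $65\rho^2B/p$.

Finally, reveal $D_1,\dots,D_m$ to the server, which can only increase $\mathcal I$. Given $\omega$, neither their law nor the reference channels $P^0_{M_i|D_i}$ depend on $j_1$. Given $\omega$, $j_1$ and all the $D_i$, the messages are independent, and $M_i$ has law $P_{M_i|G_i,D_i}$. Relative entropy therefore adds over the machines, and

$$\mathcal I\le65\,m\rho^2B/p\le\tfrac18\log p .$$

By (6) and (9), the risk averaged over the hard instances is at least

$$\frac{t^2\varepsilon\rho^2}{32}\asymp\frac{(s\log p)^2}{n\,(n+mB/p)}.$$

The worst-case risk is at least the larger of our two lower bounds, which is of order $\psi$. In every model used, $\Sigma$ equals the identity outside a block of size at most $s$, and hence so does $\Sigma^{-1}$. ∎

## V. Conclusion

We have determined the one-round minimax risk of sparse regression with an unknown design covariance. With $O(p)$ bits per machine, the centralized rate is attainable up to $m\asymp n/(s\log p)$ and no further. Beyond that point, it takes of order $ps\log p$ bits per machine.

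Two questions remain. Our lower bound assumes $p\ge(ns)^3$, and the rate may be different when $p$ is close to $n$. We also do not know whether the accuracy of step 3 can be reached in polynomial time without sparsity of the inverse covariance.

## References

[1] J. D. Lee, Q. Liu, Y. Sun, and J. E. Taylor. Communication-efficient sparse regression. *JMLR*, 18, 2017.

[2] H. Battey, J. Fan, H. Liu, J. Lu, and Z. Zhu. Distributed testing and estimation under sparse high dimensional models. *Annals of Statistics*, 46, 2018.

[3] A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR*, 15, 2014.

[4] J. Wang, M. Kolar, N. Srebro, and T. Zhang. Efficient distributed learning with sparsity. *ICML*, 2017.

[5] M. I. Jordan, J. D. Lee, and Y. Yang. Communication-efficient distributed statistical inference. *JASA*, 114, 2019.

[6] J. Gao, L. Peng, X. Guo, and H. Lian. Renewable lasso without batch-number constraints: A gradient-enhanced approach. arXiv:2606.11738, 2026.

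[7] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[8] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[9] S. Salehkaleybar, A. Sharifnassab, and S. J. Golestani. One-shot federated learning: Theoretical limits and algorithms to achieve them. *JMLR*, 22, 2021.

[10] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[11] T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Annals of Statistics*, 45, 2017.

[12] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.

[13] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

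[14] Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, 62, 2016.

[15] G. Raskutti, M. J. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57, 2011.

[16] P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

[19] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
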